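# DCrowdCache: A Tight Worst-Case Convergence Rate over Connectivity Windows of Arbitrary Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** DCrowdCache is a decentralized gradient play algorithm for a storage-sharing game among $N$ mobile edge devices (MEDs) with quadratic costs, a linear price and capacity limits. It runs on time-varying undirected graphs with Metropolis weights. Its known guarantee is linear convergence to the Nash equilibrium (NE) when the step-size is sufficiently small and the network is jointly connected every $B$ rounds. In this paper, we remove the bound $B$ and determine the order of the worst-case rate. Time is measured in connectivity windows, which may be arbitrarily long. With a constant step-size that each MED computes from its own objective, the time constant is $O(N^2(1+\kappa))$ windows, where $\kappa\le N$ measures the coupling in the game. It is therefore $O(N^3)$ for all game parameters. For every such game with $N\ge4$ and an interior NE, we prove a matching lower bound for the algorithm, valid for all constant step-sizes. With the proposed step-sizes, the algorithm converges from every initial point if and only if the links that appear infinitely often form a connected graph.

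## I. Introduction

Caching popular content on users' devices relieves the backhaul of a mobile network. In the CrowdCache framework of Nguyen, Cheng, Nguyen and Nedić [1], a content provider (CP) buys idle storage from MEDs at a price that falls with the total supply. The MEDs compute the NE of the resulting game with DCrowdCache. In each round, they average their estimates of the joint action with their neighbors and take a projected gradient step.

The main result of [1], Theorem 4, states that the iterates converge linearly if the step-size is sufficiently small and the union of the graphs over each block of $B$ rounds is connected. Its proof is written out for $B=1$. The best general estimate for this iteration that we know of, due to Bianchi and Grammatico [2], requires a connected graph in every round. For identical MEDs on a cycle, with cost curvature comparable to the price slope, both analyses guarantee a time constant of order $N^5$ at best.

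Mobile devices can stay out of range for unpredictable periods, so a bound $B$ need not exist. The analyses in [1], [2] treat the gradient step as a small perturbation of consensus, and such a perturbation can accumulate during a long disconnection. We instead change coordinates so that the gradient step is itself an averaging step. The algorithm becomes a weighted averaging process on $N(N+1)$ scalars, which we analyze without counting rounds.

**Contributions.** We keep the game, the iteration and the weights of [1], and allow each MED its own step-size.

- For step-sizes up to the local best-response value, we prove a global convergence bound per connectivity window that does not depend on the window lengths (Theorem 1). At that value, the time constant is $O(N^2(1+\kappa))$ windows.
- For the same range of step-sizes, we give a necessary and sufficient connectivity condition for global convergence (Theorem 2).
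- For $N\ge 4$ and an interior NE, we show that no constant step-sizes improve the worst-case order $N^2(1+\kappa)$ (Theorem 3). In the example above, the best attainable order is $N^3$.

## II. System Model

We recall the model of [1].

**Mobile edge devices (MEDs):** Let $\mathcal I=\{1,\dots,N\}$ with $N\ge2$. MED $i$ offers storage $x_i\in X_i=[0,C_i]$ at cost $Q_ix_i^2+h_ix_i$, where $C_i>0$ and $Q_i\ge0$. Let $X=X_1\times\dots\times X_N$.

**Content provider (CP):** The CP pays $\bar P-\gamma\mathbf 1^{\mathsf T}x$ per unit of storage, where $\gamma>0$. MED $i$ therefore minimizes
$$J_i(x)=Q_ix_i^2+h_ix_i-(\bar P-\gamma\mathbf 1^{\mathsf T}x)x_i .$$
We use the parameters
$$D_i=2Q_i+\gamma,\qquad b_i=\bar P-h_i,\qquad \kappa_i=\frac{\gamma}{D_i}\in(0,1],\qquad \kappa=\sum_{i=1}^N\kappa_i\le N .$$
Then $\nabla_iJ_i(x)=D_ix_i+\gamma\mathbf 1^{\mathsf T}x-b_i$.

## III. Game Theoretic Model and NE Analysis

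The game $\Gamma=(\mathcal I,\{J_i\},\{X_i\})$ is a linear Cournot game. As is well known [14], it has the potential
$$\Phi(x)=\sum_j\Big(\frac{D_j}{2}x_j^2-b_jx_j\Big)+\frac\gamma2(\mathbf 1^{\mathsf T}x)^2 .$$
The associated norm on $\mathbb R^N$ is given by $\|e\|_*^2=(\mathbf 1^{\mathsf T}e)^2+\sum_je_j^2/\kappa_j$.

**Lemma 1.** *The game has a unique NE $x^*$. With $g_j=|\nabla_jJ_j(x^*)|/\gamma$, every $x\in X$ satisfies*
$$\phi(x):=\frac2\gamma\big(\Phi(x)-\Phi(x^*)\big)=\|x-x^*\|_*^2+2\sum_jg_j|x_j-x_j^*| .\tag{1}$$

**Definition 1.** The *supply coordinates* of $x\in\mathbb R^N$ are $y=(y^0,\dots,y^N)$, where $y^0=\mathbf 1^{\mathsf T}x$ and $y^j=(b_j-D_jx_j)/\gamma$. We set $\kappa_0=1$, and write $P_j$ for the interval of values of $y^j$ with $x_j\in X_j$.

Thus $y^j$ is the total supply at which the offer $x_j$ would make the gradient of MED $j$ vanish.

**Lemma 2.** *Let $y$ and $y^*$ be the supply coordinates of $x$ and $x^*$, and let $a$ range over $0,\dots,N$.*

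*(a) Neither $\sum_a\kappa_ay^a$ nor $\sum_a\kappa_a(y^a)^2-\phi(x)$ depends on $x$. Also, $\sum_a\kappa_a(y^a-y^{*a})^2=\|x-x^*\|_*^2$.*

*(b) $\nabla_jJ_j(x)=\gamma(y^0-y^j)$ and $g_j=\operatorname{dist}(y^{*0},P_j)$.*

## IV. Decentralized Algorithm

In round $k$, the MEDs communicate over an undirected graph $\mathbb G_k$. Let $d_i$ be the number of neighbors of $i$ in that graph, not counting $i$. The Metropolis matrix $W_k$ of [1] has the entry $1/(2+\max\{d_i,d_j\})$ on each link $\{i,j\}$, has zeros elsewhere off the diagonal, and has unit row sums. It is symmetric, and $[W_k]_{ii}\ge2/(d_i+2)$.

MED $i$ holds an estimate $z_k^i\in\mathbb R^N$ of the joint action. The entry $z^{ii}_k$ is its own action.

> **Algorithm 1: DCrowdCache [1], with individual step-sizes**
>
> Each MED $i$ chooses $\alpha_i>0$ and $z_0^i\in\mathbb R^N$. For $k=0,1,\dots$, it computes
> $$v_k^i=\sum_j[W_k]_{ij}z_k^j,\qquad z_{k+1}^{i,-i}=v_k^{i,-i},\qquad z_{k+1}^{ii}=\Pi_{X_i}\big[v_k^{ii}-\alpha_i\nabla_iJ_i(v_k^i)\big].$$

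**Assumption 1.** For every $i$, the number $\theta_i:=2\alpha_i(Q_i+\gamma)$ lies in $(0,1]$. We write $\theta=\min_i\theta_i$.

Each MED can check this condition alone, and every sufficiently small common step-size satisfies it.

**Lemma 3.** *Under Assumption 1, if $v_k^i\in X$, then the update of MED $i$ is a* relaxed best response: *it moves $v_k^{ii}$ a fraction in $[\theta,1]$ of the way to the best response to $v_k^{i,-i}$.*

**Definition 2.** A *connectivity window* is an interval of rounds over which the union of the graphs is connected. Let $n(k)$ be the largest number of disjoint connectivity windows in $\{0,\dots,k-1\}$.

Let $\mathbf z_k$ be the matrix with rows $z_k^i$, and let $\mathbf x^*=\mathbf 1(x^*)^{\mathsf T}$. Our main result is the following.

**Theorem 1.** *There are absolute constants $c,C>0$ for which the following holds. Let Assumption 1 hold, let $\{\mathbb G_k\}$ be any sequence of undirected graphs, and set*
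$$T=N(1+\kappa)\Big(\nu+\frac1\theta\Big),\qquad \nu=N .$$

*(a) If every $z_0^i$ lies in $X$, then for all $k$,*
$$\sum_i\|z_k^i-x^*\|_*^2\le CN(1+\kappa)\,e^{-c\,n(k)/T}\max_i\|z_0^i-x^*\|_*^2 .$$

*(b) For arbitrary initial vectors and all $k$,*
$$\|\mathbf z_k-\mathbf x^*\|\le CN^{5/2}\sqrt{\frac{\max_iD_i}{\min_iD_i}}\;e^{-c\,n(k)/T}\,\|\mathbf z_0-\mathbf x^*\| .$$

*(c) If $\|W_k-\frac1N\mathbf 1\mathbf 1^{\mathsf T}\|_2\le\lambda<1$ for all $k$, then $n(k)=k$, and (a) and (b) also hold with $\nu=1/(1-\lambda)$.*

**Remark 1.** A $B$-connected sequence has $n(k)\ge\lfloor k/B\rfloor$. Part (b) therefore contains [1, Theorem 4] for every $B$.

**Theorem 2.** *Let Assumption 1 hold. Algorithm 1 converges to $\mathbf x^*$ from every $\mathbf z_0\in\mathbb R^{N\times N}$ if and only if the links that belong to infinitely many $\mathbb G_k$ form a connected graph on $\mathcal I$.*

## V. Time Complexity Analysis

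If $\theta\ge1/N$, then $T\le2N^2(1+\kappa)$. This holds in particular for $\alpha_i=1/(2Q_i+2\gamma)$. The next result shows that tuning the step-sizes cannot improve this order.

**Theorem 3.** *Let $N\ge4$, and let $x^*$ lie in the interior of $X$. There is a cycle through all MEDs with the following property. Take any $B\ge1$ and any positive step-sizes $\alpha_i$. Let $\mathbb G_k$ be the cycle when $B$ divides $k$, and let it have no links otherwise. Then there is*
$$\rho\ge\exp\Big(-\frac{32}{N^2(1+\kappa)}\Big)$$
*such that, for every $n$, some $\mathbf z_0\ne\mathbf x^*$ with rows in $X$ gives $\mathbf z_{nB}-\mathbf x^*=\rho^n(\mathbf z_0-\mathbf x^*)$.*

For each such game, the best worst-case time constant of Algorithm 1 is thus $\Theta(N^2(1+\kappa))$ windows. Over $B$-connected sequences, it is $\Theta(BN^2(1+\kappa))$ rounds.

The table compares the guaranteed time constants. Here $\chi$ is the condition number of $\nabla^2\Phi$. The entries are justified in Appendix G.

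| Setting | Bound of [2] | Theorem 1 |
|---|---|---|
| Connected in every round, common step-size | $N\chi^2/(1-\lambda)$ at best | $O\big(N\chi^2+N\chi/(1-\lambda)\big)$ |
| Fixed cycle, $Q_i=\gamma$ | $N^5$ at best | $O(N^3)$ |
| Arbitrary windows, $\theta=1$ | not covered | $O(N^2(1+\kappa))$ windows |

## VI. Related Work

Geometric rates for NE seeking with partial information were obtained on fixed graphs in [4], and improved by extrapolation in [5]. The iteration studied here was analyzed on time-varying graphs in [1]–[3]. The papers [2]–[5] cover much larger classes of games than ours, with step-sizes that depend on the network. Methods for aggregative games include [6]–[8]. In particular, jointly connected graphs are treated in [6] with diminishing step-sizes and in [8] in continuous time. Intermittent communication is studied in [9]. We know of no earlier rate for Algorithm 1 that is independent of the window lengths, and of no earlier matching lower bound.

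For bidirectional consensus, Moreau [10] showed that the intervals between contacts need not be bounded. Shi, Johansson and Hong [13] proved a similar qualitative result for convex intersection problems. Theorem 2 is the counterpart of these results for DCrowdCache. The sorting argument of [11] gives a consensus contraction per window that does not depend on the window length, and it is the starting point of our Lemma 6. Quadratic bounds for Metropolis weights on graphs that are always connected appear in [12]. A sorting argument applied directly to our process would pay for all $N(N+1)$ scalars. Lemma 6 pays only for $N$, by using the fact that all coordinates travel over the same links.

We also borrow three standard tools. Partial sums of sorted values serve as monotone quantities as in [15]. The functions $|y-t|$ are the entropies of Kruzhkov [16]. The $\ell_1$ estimate in Appendix D is an instance of the Crandall–Tartar principle [17].

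## VII. Conclusion

With locally chosen constant step-sizes, DCrowdCache has a time constant of $O(N^2(1+\kappa))$ connectivity windows, however long the windows are. This order is attained for every game with $N\ge4$ and an interior NE. The proofs use the linear price, the quadratic costs and the Metropolis weights, and the absolute constants are large and not optimized. The lower bound concerns Algorithm 1 only. We make no claim about the momentum variant in [1] or about privacy.

## Appendix

### A. Notations and Terminologies

We write $u\lesssim v$ if $u\le Cv$ for an absolute constant $C$. The absolute constant $c>0$ may decrease from line to line. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_2$ is the spectral norm. Vector inequalities and the positive part $(\cdot)_+$ are entrywise. For an interval $I$, its length is $|I|$ and the projection onto it is $\Pi_I$. The indicator vector of a set $A$ is $\mathbf 1_A$. The identity is the Metropolis matrix of the graph with no links.

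We use the Hardy–Littlewood maximal inequality in the following form. Let $m$ be a finite positive measure on $\mathbb R$, and let $u>0$. The set of $t$ such that $m([t-r,t+r])>ur$ for some $r>0$ has Lebesgue measure $\lesssim m(\mathbb R)/u$.

### B. Proofs of Lemmas 1–3

*Proof of Lemma 1.* We have $\partial_j\Phi=\nabla_jJ_j$, and $\Phi$ is strongly convex. So the NE conditions are the optimality conditions for the unique minimizer of $\Phi$ on $X$. They give $\nabla_jJ_j(x^*)(x_j-x_j^*)=\gamma g_j|x_j-x_j^*|$ for $x\in X$. Expanding $\Phi$ at $x^*$ yields (1). ∎

*Proof of Lemma 2.* Part (a) and the gradient formula follow by substitution. If $y^{*0}>y^{*j}$, the gradient of MED $j$ is positive, so $x_j^*=0$ and $y^{*j}=\max P_j$. Similarly, $y^{*0}<y^{*j}$ implies $y^{*j}=\min P_j$. Hence $g_j=|y^{*0}-y^{*j}|=\operatorname{dist}(y^{*0},P_j)$. ∎

*Proof of Lemma 3.* Let $p$ be the distance from $v_k^{ii}$ to the unconstrained minimizer of $J_i(\cdot,v_k^{i,-i})$. Let $q$ be the distance to the endpoint of $X_i$ in the same direction. The best response moves by $\min\{p,q\}$. The algorithm moves by $\min\{\theta_ip,q\}$, which lies between $\theta\min\{p,q\}$ and $\min\{p,q\}$. ∎

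### C. Basic Results

A *$j$-transfer* is a linear map of $\mathbb R^{N+1}$ that changes only $y^0$ and $y^j$, preserves $y^0+\kappa_jy^j$, and multiplies $y^0-y^j$ by a factor in $[0,1]$. Its matrix is stochastic and preserves $\sum_a\kappa_ay^a$. By Jensen's inequality, it does not increase $\sum_a\kappa_af(y^a)$ for any convex $f$.

An *averaging process* is a sequence of $N\times(N+1)$ matrices $Y_0,\dots,Y_L$, with rows $Y_l^i$, in which each step is of one of two kinds:

- a *mixing step*, $Y_{l+1}=WY_l$, where $W$ is a Metropolis matrix;
- a *transfer step*, in which each row $i$ undergoes an $i$-transfer.

No step increases $\sum_{i,a}\kappa_af(Y^{ia})$ for convex $f$. We write
$$s_l^i=Y_l^{i0},\qquad R=\max_{i,l}s_l^i-\min_{i,l}s_l^i,\qquad \varepsilon=\sum_{i,a}\kappa_a\big[(Y_0^{ia})^2-(Y_L^{ia})^2\big].$$

To localize the decrease $\varepsilon$, define for a compact interval $I$
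$$f_I(p)=\int_I|p-t|\,dt,\qquad \Psi_I(y)=\sum_a\kappa_af_I(y^a),\qquad \Delta(I)=\sum_i\big[\Psi_I(Y_0^i)-\Psi_I(Y_L^i)\big].$$
Then $\Delta$ is a positive measure, and every step makes a nonnegative contribution to it. Its total mass is $\varepsilon$, because $f_{[-u,u]}(p)=p^2+u^2$ for $|p|\le u$. Since $f_I''$ equals $2$ on $I$ and $0$ outside,
$$f_I(p)-f_I(q)-f_I'(q)(p-q)\ge(\Pi_Ip-\Pi_Iq)^2 .\tag{2}$$

The first lemma bounds the cost of moving coordinate $0$ by transfers.

**Lemma 4.** *Let $y'$ be obtained from $y$ by a sequence of transfers that together involve at most $n$ coordinates. If the interval $I$ lies between $y^0$ and $y'^0$, then $\Psi_I(y)-\Psi_I(y')\ge|I|^2/(4n)$.*

*Proof.* Let $F(y,t)=\sum_a\kappa_a|y^a-t|$, where the sum runs over the coordinates involved. Fix $t\in I$ and $u>0$. After splitting one transfer into two, some intermediate vector $\tilde y$ has $\tilde y^0=t$. Since $F(y',\cdot)\le F(\tilde y,\cdot)\le F(y,\cdot)$,
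$$\begin{aligned}2u&\le F(\tilde y,t+u)+F(\tilde y,t-u)-2F(\tilde y,t)\\&\le F(y,t+u)+F(y,t-u)-2F(y',t)\\&=2\sum_a\kappa_a(u-|y^a-t|)_++2\big[F(y,t)-F(y',t)\big].\end{aligned}$$
Integrating over $I$ gives $u|I|\le nu^2+\Psi_I(y)-\Psi_I(y')$. Take $u=|I|/(2n)$. ∎

The second lemma limits the number of MEDs that a given mass can fill, even at different times.

**Lemma 5.** *Let $\xi_0,\dots,\xi_L\in[0,1]^N$ satisfy $\xi_{l+1}\ge W_l\xi_l$ for Metropolis matrices $W_l$, and let $M=\mathbf 1^{\mathsf T}\xi_L$. At most $38M^2$ indices $i$ have $[\xi_l]_i=1$ for some $l$.*

*Proof.* The sum $\mathbf 1^{\mathsf T}\xi_l$ is nondecreasing, so we may assume $M\ge1$. Let $n=\lfloor2M\rfloor$. Let $\Lambda_r(\xi)$ be the sum of the $\min\{r,N\}$ largest entries of $\xi$, and put $\Lambda=\sum_{r=1}^n\Lambda_r$. Each $\Lambda_r$ is convex and does not increase under a doubly stochastic matrix.

We first show that, for a Metropolis matrix $W$, a set $A$ of size $p\le n$, and $q=W\mathbf 1_A$,
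$$\sum_{i\notin A}q_i\le9\big[\Lambda(\mathbf 1_A)-\Lambda(q)\big].\tag{3}$$
Let $S$ index the $p$ largest entries $q_{(1)}\ge\dots\ge q_{(p)}$ of $q$. The terms $r\le p$ give
$$\Lambda(\mathbf 1_A)-\Lambda(q)\ge G:=\sum_{r=1}^p(p+1-r)(1-q_{(r)}).$$
Put $w=\sum_{i\in S}(1-q_i)=\sum_{i\notin S}q_i$ and $j=|S\setminus A|=|A\setminus S|$. Then $w\le G$ and $\sum_{i\notin A}q_i\le j+w$. It suffices to prove $j\le8G$ when $j\ge1$.

For $m\in S\cap A$ we have $1-q_m\ge\sum_{i\in S\setminus A}W_{mi}$. By symmetry of $W$,
$$w\ge\sum_{i\in S\setminus A}\Big(1-q_i+\sum_{m\in S\cap A}W_{im}\Big)=\sum_{i\in S\setminus A}\Big(1-\sum_{m\in A\setminus S}W_{im}\Big).$$
Every summand is nonnegative, and it is at least $1/2$ if $d_i+2\ge2j$. If this degree condition holds for at least half of $S\setminus A$, then $G\ge w\ge j/4$. Otherwise, more than $j/2$ indices $i\in S\setminus A$ satisfy $1-q_i\ge W_{ii}>1/j$. They have distinct positive integer coefficients in $G$, so $G\ge j/8$. This proves (3).

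Now let $\xi=\xi_l$, $W=W_l$ and $A_u=\{i:\xi_i>u\}$. We have
$$\Lambda(\xi)=\int_0^1\Lambda(\mathbf 1_{A_u})\,du,\qquad \Lambda(W\xi)\le\int_0^1\Lambda(W\mathbf 1_{A_u})\,du .$$
Set $\psi(\xi)=(\xi-\frac12\mathbf 1)_+=\int_{1/2}^1\mathbf 1_{A_u}du$. By convexity, $\psi(W\xi)\le W\psi(\xi)$. Since $|A_u|\le n$ for $u\ge1/2$, inequality (3) gives
$$\mathbf 1^{\mathsf T}\big(\psi(W\xi)-\psi(\xi)\big)_+\le\int_{1/2}^1\sum_{i\notin A_u}[W\mathbf 1_{A_u}]_i\,du\le9\big[\Lambda(\xi)-\Lambda(W\xi)\big].$$

Regard the sequence as starting from zero and receiving the additions $\xi_0$ and $\xi_{l+1}-W_l\xi_l$. These have total mass $M$, so they raise $\Lambda$ by at most $nM$. Hence the decreases of $\Lambda$ under mixing sum to at most $2M^2$. All increases of all entries of $\psi$ therefore sum to at most $M+18M^2\le19M^2$. Each index counted in the lemma needs a total increase of at least $1/2$. ∎

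The next lemma is the main estimate.

**Lemma 6.** *An averaging process satisfies $R^2\lesssim\nu\varepsilon$ in each of the following cases:*

*(i) the union of its graphs is connected, and $\nu=N$;*

*(ii) it consists of one mixing step with $\|W-\frac1N\mathbf 1\mathbf 1^{\mathsf T}\|_2\le\lambda<1$, followed by at most one transfer step, and $\nu=1/(1-\lambda)$.*

*Proof.* In case (ii), $(\max_is_0^i-\min_is_0^i)^2\le2\varepsilon/(1-\lambda^2)$. Mixing does not enlarge the range. By Lemma 4, a transfer moves $s^i$ by at most $\sqrt{8\varepsilon}$. This proves (ii).

For case (i), fix a level $t\in\mathbb R$ and write $I_r=[t-r,t+r]$.

*Step 1: two inequalities for paths.* Write step $l$ as
$$Y_{l+1}^i=\mathcal T_l^i\sum_m[W_l]_{im}Y_l^m ,$$
where $\mathcal T_l^i$ is the identity in a mixing step and $W_l$ is the identity in a transfer step. Give each path $\omega\in\mathcal I^{L+1}$ the mass $\prod_l[W_l]_{\omega_{l+1}\omega_l}$. This measure is $N$ times the law of a Markov chain, and each event $\{\omega_l=i\}$ has mass one. Put $U_l=Y_l^{\omega_l}$, and define:

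- $M(r)$, the mass of the paths with $U_l^0\in I_r$ for some $l$;
- $K(r)$, the number of MEDs $i$ with $s_l^i\in I_r$ for some $l$;
- $K_0(r)$, the number of MEDs $i$ with $s_0^i\in I_r$.

At any single time, at most $M(r)$ MEDs have $s_l^i\in I_r$. Let $[\xi_l]_i$ be the mass of the paths with $\omega_l=i$ on which $U^0$ has visited $I_r$ by time $l$. Lemma 5 applies to these vectors and gives
$$K(r)\le38M(r)^2 .\tag{4}$$

We claim that also
$$M(r)\le K_0(2r)+16\big(K(2r)+1\big)\frac{\Delta(I_{2r})}{r^2}.\tag{5}$$
Reveal the path backward from time $L$. Let $\tau$ be the largest $l$ with $U_l^0\in I_r$. Let $\sigma$ be the largest $l<\tau$ with $U_l^0\notin I_{2r}$. Each is set to $0$ if no such $l$ exists. Both are stopping times for the backward filtration.

Write $\Psi=\Psi_{I_{2r}}$. The identity
$$U_{l+1}=\mathcal T_l^{\omega_{l+1}}\,\mathbb E[U_l\mid\omega_{l+1},\dots,\omega_L]$$
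shows that $\Psi(U_l)$ is a submartingale as $l$ decreases. It also shows that $Z_l=\mathcal T_{\tau-1}^{\omega_\tau}\cdots\mathcal T_l^{\omega_{l+1}}U_l$, for $l\le\tau$, is a martingale started at $Z_\tau=U_\tau$. Put $Z=Z_\sigma$. Optional stopping, with integrals taken over paths, gives
$$\begin{aligned}\Delta(I_{2r})&\ge\int\big[\Psi(U_\sigma)-\Psi(U_\tau)\big]\\&=\int\big[\Psi(U_\sigma)-\Psi(Z)\big]+\int\big[\Psi(Z)-\Psi(U_\tau)-\langle\nabla\Psi(U_\tau),Z-U_\tau\rangle\big].\end{aligned}$$
Both integrands in the last line are nonnegative.

Consider a path on which $U^0$ starts outside $I_{2r}$ and visits $I_r$. Then $U_\sigma^0\notin I_{2r}$ and $U_\tau^0\in I_r$. There are two possibilities.

- If $Z^0\notin I_{3r/2}$, then the second integrand is at least $r^2/4$, by (2).
- Otherwise, a subinterval of $I_{2r}$ of length $r/2$ lies between $U_\sigma^0$ and $Z^0$. The transfers from $U_\sigma$ to $Z$ involve only coordinate $0$ and the MEDs $\omega_{\sigma+1},\dots,\omega_\tau$, all of which are counted by $K(2r)$. By Lemma 4, the first integrand is at least $r^2/(16(K(2r)+1))$.

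Such paths have mass at least $M(r)-K_0(2r)$, and (5) follows.

*Step 2: induction on scales.* Fix $\delta>0$ and $\eta=10^{-5}$. Call $t$ *regular* if
$$K_0(r)\le r/\delta\quad\text{and}\quad\Delta(I_r)\le\eta\delta r\qquad\text{for all }r>0 .$$
Let $t$ be regular. We show that $M(r)\le3r/\delta$ for $r=2^q\delta/4$, $q=0,1,\dots$. This holds for large $q$, since $M(r)\le N$. If it holds at $2r$, then (4) and $r\ge\delta/4$ give $K(2r)+1\le1384r^2/\delta^2$. Then (5) gives
$$M(r)\le(2+44288\eta)\,r/\delta\le3r/\delta ,$$
which completes the downward induction.

By monotonicity, $M(r)\le6r/\delta$ for every $r\ge\delta/4$. Also $M(\delta/4)<1$, so no $s_l^i$ lies in $I_{\delta/4}$.

*Step 3: a regular level is never crossed.* A transfer that carried some $s^i$ across $t$ would pass over $I_{\delta/4}$. Lemma 4 would then give $\Delta(I_{\delta/4})\ge\delta^2/32$, contradicting regularity.

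Now consider a mixing step. Let $s$ denote the values before it, and put $r_u=|s^u-t|>\delta/4$. For any interval $I$, the Jensen gaps
$$G_u(I)=\sum_mW_{um}f_I(s^m)-f_I([Ws]_u)$$
are nonnegative and sum over $u$ to at most $\Delta(I)$. For a link $\{u,v\}$, inequality (2) and $W_{uu}\ge W_{uv}$ give
$$G_u(I)\ge\tfrac12W_{uv}(\Pi_Is^u-\Pi_Is^v)^2 .\tag{6}$$

Call the link *long* if $|s^u-s^v|\ge\frac12\max\{r_u,r_v\}$. Suppose that a long link exists. Choose one that maximizes $d=\max\{d_u,d_v\}$, and name its ends so that $d_v=d$. With $r=\max\{r_u,r_v\}$, inequality (6) gives
$$\frac{r^2}{8(d+2)}\le\Delta(I_r)\le\eta\delta r .$$
Hence $r_v\le24\eta d\delta$. By Step 2, at most $12r_v/\delta\le d/2$ MEDs have values in $I_{2r_v}$. So at least $d/2$ neighbors of $v$ have values outside $I_{2r_v}$.

The links from $v$ to these neighbors are long. By the maximality of $d$, each has weight $1/(d+2)\ge1/(3d)$. Summing (6) over these neighbors yields
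$$\Delta(I_{2r_v})\ge r_v^2/12>\delta r_v/48>2\eta\delta r_v ,$$
which contradicts regularity. So no link is long.

A link with its ends on opposite sides of $t$ would be long. Thus no such link occurs, and every MED stays on its initial side of $t$. Since the union of the graphs is connected, all values $s_l^i$ lie strictly on one side of $t$.

*Step 4: measuring the range.* By Step 3, no point between $\min s_l^i$ and $\max s_l^i$ is regular. Apply the maximal inequality to $\Delta$ and to the counting measure of the values $s_0^i$. It gives $R\lesssim N\delta+\varepsilon/\delta$ for every $\delta>0$. Optimizing over $\delta$ proves (i). ∎

From now on, a *window* is a connectivity window when $\nu=N$, and a single round in the setting of Theorem 1(c). Suppose that nonnegative vectors satisfy $\zeta_{l+1}\le W_l\zeta_l$ throughout a window. Then
$$(\max\zeta_0-\min\zeta_0)^2\lesssim\nu\big(\|\zeta_0\|^2-\|\zeta_L\|^2\big).\tag{7}$$
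To see this, apply Lemma 6 to the process with mixing steps only, whose column $0$ starts at $\zeta_0$ and whose other columns vanish. Its final column $0$ dominates $\zeta_L$.

**Lemma 7.** *Suppose that, during a window, the estimates lie in $X$ and each round consists of mixing followed by relaxed best responses. Let $\bar\phi=\max_i\phi(z^i)$ at the start of the window, and let $\varepsilon$ be the decrease of $\sum_i\phi(z^i)$ over the window. If $\max_jg_j^2\le2\bar\phi$, then*
$$\bar\phi\lesssim(1+\kappa)(\nu+1/\theta)\,\varepsilon .$$

*Proof.* A relaxed best response of MED $i$ moves toward the point where $y^0=y^i$ and does not pass it. By Lemma 2, the supply coordinates therefore form an averaging process with the same $\varepsilon$. Let $I=[t_-,t_+]$ be the smallest interval containing all $s_l^i$. By Lemma 6, $R=|I|$ satisfies $R^2\lesssim\nu\varepsilon$.

Put $r_j=\max_i\operatorname{dist}(Y_0^{ij},\Pi_{P_j}(I))$. We first prove
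$$r^2:=\sum_j\kappa_jr_j^2\lesssim(\nu+1/\theta)\,\varepsilon .\tag{8}$$
We bound the deviations above $u_j=\Pi_{P_j}(t_+)$, since those below $\Pi_{P_j}(t_-)$ are symmetric. There is no upper deviation if $t_+\ge\max P_j$. For the other indices $j$, we have $u_j=\max\{t_+,\min P_j\}$.

Let $[\zeta_l^j]_i=(Y_l^{ij}-t_+)_+$. A mixing step gives $\zeta_{l+1}^j\le W_l\zeta_l^j$, and a transfer does not increase $\zeta^j$. The function $p^2-(p-t_+)_+^2$ is convex, so
$$\sum_j\kappa_j\big(\|\zeta_0^j\|^2-\|\zeta_L^j\|^2\big)\le\varepsilon .$$
Let $v_j=Y_1^{jj}$ be the value after the first mixing step. Since $v_j\ge\min_iY_0^{ij}$,
$$\big(\max_iY_0^{ij}-u_j\big)_+\le(\max\zeta_0^j-\min\zeta_0^j)+(v_j-u_j)_+ .$$
By (7), the squares of the first terms on the right, weighted by $\kappa_j$, sum to $\lesssim\nu\varepsilon$.

If $v_j>u_j$, an exact best response would move $v_j$ to
$$\Pi_{P_j}\Big(\frac{s_1^j+\kappa_jv_j}{1+\kappa_j}\Big)\le\frac{u_j+v_j}2 .$$
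By strong convexity, this would lower $\phi$ by at least $\kappa_j(v_j-u_j)^2/4$. By convexity, the relaxed response achieves at least $\theta$ times that decrease. Thus the weighted squares of the second terms sum to at most $4\varepsilon/\theta$. This proves (8).

Now let $y$ be a row of $Y_0$ that attains $\bar\phi$, and let $e=y-y^*$. By Lemmas 1 and 2, $\sum_a\kappa_a(e^a)^2\le\bar\phi$ and $\sum_a\kappa_ae^a=0$. Moreover,
$$\bar\phi\le2\sum_a\kappa_ay^ae^a=2\sum_j\kappa_j(y^j-y^0)e^j .$$
Choose $t_j\in I$ such that $p_j=\Pi_{P_j}(t_j)$ satisfies $|y^j-p_j|\le r_j$. Then
$$(y^j-y^0)e^j=(y^j-p_j+t_j-y^0)e^j+(p_j-t_j)(y^j-p_j)+(p_j-t_j)(p_j-y^{*j}).$$
The last term is nonpositive, because $y^{*j}\in P_j$. By Lemma 2(b),
$$|p_j-t_j|\le g_j+|e^0|+R\le3\sqrt{\bar\phi}+R .$$
The Cauchy–Schwarz inequality now gives
$$\bar\phi/2\le(r+\sqrt\kappa R)\sqrt{\bar\phi}+\sqrt\kappa\,r\big(3\sqrt{\bar\phi}+R\big).$$
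Hence $\bar\phi\lesssim(1+\kappa)(r^2+R^2)$, and the lemma follows. ∎

### D. Proof of Theorem 1

The argument covers both values of $\nu$. In part (c), $\lambda<1$ forces every graph to be connected, so $n(k)=k$.

*Part (a).* All estimates stay in $X$. To meet the hypothesis of Lemma 7, we reduce the numbers $g_j$ without changing the best responses along the trajectory.

For $u\ge0$, define a game $\Gamma_u$ by changing each $b_j$ so that $\nabla_jJ_j(x^*)$ is replaced by its projection onto $[-\gamma u,\gamma u]$. This game has the same NE and the same $\kappa_j$. Its function (1) is
$$\phi_u(x)=\|x-x^*\|_*^2+2\sum_j\min\{g_j,u\}\,|x_j-x_j^*| .$$

We claim that $\Gamma$ and $\Gamma_u$ have the same best responses at every $v\in X$ with $2\phi_u(v)\le u^2$. Only MEDs with $g_j>u$ need checking. Suppose that $\nabla_jJ_j(x^*)>0$, so that $x_j^*=0$. The other sign is symmetric. With $e=v-x^*$,
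$$\Big|\sum_{m\ne j}e_m\Big|\le|\mathbf 1^{\mathsf T}e|+|e_j|\le\sqrt2\,\|e\|_*\le u .$$
The gradient of MED $j$ at $(0,v_{-j})$ equals $\gamma(u+\sum_{m\ne j}e_m)\ge0$ in $\Gamma_u$, and it is larger in $\Gamma$. So both best responses are $0$, which proves the claim.

Let $u_k$ be the least $u\ge0$ with $2\max_i\phi_u(z_k^i)\le u^2$. It exists because $\phi_u$ is continuous and bounded in $u$, and equality holds at $u_k$. Define
$$V_k=\sum_i\phi_{u_k}(z_k^i)\ge\sum_i\|z_k^i-x^*\|_*^2 .$$

Fix $k$ and put $u=u_k$. By convexity, mixing preserves the bound $2\phi_u\le u^2$ on all estimates and does not increase $\sum_i\phi_u$. By the claim and Lemma 3, the next update is a relaxed best response in $\Gamma_u$, so it does not increase $\phi_u$. By induction, the same is true in all later rounds. For $k'\ge k$ it follows that $u_{k'}\le u_k$ and
$$V_{k'}\le\sum_i\phi_{u_k}(z_{k'}^i)\le V_k .$$

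If $\{k,\dots,k'-1\}$ is a window, then Lemma 7 applies to $\Gamma_{u_k}$, and
$$V_k\le N\max_i\phi_{u_k}(z_k^i)\lesssim T\,(V_k-V_{k'}).$$
Therefore $V_k\le e^{-c\,n(k)/T}V_0$ for all $k$.

Finally, let $E=\max_i\|z_0^i-x^*\|_*$. Since $\sum_j|e_j|\le\sqrt\kappa\|e\|_*$, the equality defining $u_0$ gives $u_0^2\le2E^2+4u_0\sqrt\kappa E$. Thus $V_0\le Nu_0^2/2\lesssim N(1+\kappa)E^2$, which proves (a).

*Part (b).* For an $N\times N$ matrix $\mathbf e$ with rows $e^i$, let
$$|\mathbf e|_1=\sum_i\Big(|\mathbf 1^{\mathsf T}e^i|+\sum_j|e^{ij}|\Big),\qquad\text{so that}\qquad\|\mathbf e\|\le|\mathbf e|_1\le2N\|\mathbf e\| .$$
Each round is nonexpansive in this norm. For mixing, this follows from double stochasticity. For the update of MED $i$, let $e$ be the difference of two inputs, and let $s=\mathbf 1^{\mathsf T}e$. The projection multiplies differences by some $\beta\in[0,1]$, so the new values are
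$$e_i^+=\beta(1-\alpha_iD_i)e_i-\beta\alpha_i\gamma s,\qquad s^+=(1-\beta\alpha_i\gamma)s-\big(1-\beta(1-\alpha_iD_i)\big)e_i .$$
Since $\alpha_iD_i$ and $\alpha_i\gamma$ lie in $[0,1]$, we get $|e_i^+|+|s^+|\le|e_i|+|s|$. As $\mathbf x^*$ is a fixed point, $\|\mathbf z_k-\mathbf x^*\|\le2N\|\mathbf z_0-\mathbf x^*\|$ for all $k$.

Fix $j$ and let $[\zeta_k]_i=\operatorname{dist}(z_k^{ij},X_j)$. Then $\zeta_{k+1}\le W_k\zeta_k$, and $[\zeta_k]_j=0$ for $k\ge1$. By (7), each window that starts at some $k\ge1$ multiplies $\|\zeta\|^2$ by at most $1-c/(N\nu)$. Let $\Pi\mathbf z$ denote the rowwise projection onto $X$. Summing over $j$ and using $N\nu\le T$,
$$\|\mathbf z_k-\Pi\mathbf z_k\|\lesssim e^{-c\,n(k)/T}\|\mathbf z_0-\mathbf x^*\| .\tag{9}$$

Given $k$, choose $m\le k$ so that each of $[0,m)$ and $[m,k)$ contains at least $\lfloor n(k)/2\rfloor$ disjoint windows. Let $\mathbf z'$ be the trajectory restarted from $\mathbf z'_m=\Pi\mathbf z_m$. Then
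$$\|\mathbf z_k-\mathbf z_k'\|\le2N\|\mathbf z_m-\Pi\mathbf z_m\|,\qquad\|\mathbf z'_m-\mathbf x^*\|\le2N\|\mathbf z_0-\mathbf x^*\| .$$
Bound the first quantity by (9), and apply part (a) to $\mathbf z'$. The norms are related by
$$\min_iD_i\,\|e\|^2\le\gamma\|e\|_*^2\le(1+\kappa)\max_iD_i\,\|e\|^2 .$$
Since $N^{3/2}(1+\kappa)\le2N^{5/2}$, part (b) follows. ∎

### E. Proof of Theorem 2

If the links that appear infinitely often form a connected graph, then $n(k)\to\infty$, and Theorem 1(b) gives convergence.

Otherwise, there are a nonempty proper subset $S\subset\mathcal I$ and a time $k_0$ from which no link leaves $S$. Fix $j\notin S$, and set $z_0^{ij}=N^{k_0}(C_j+1)$ for all $i$. Column $j$ stays nonnegative, and $[W_k]_{ii}\ge1/N$. Hence $z_{k_0}^{ij}\ge C_j+1$ for all $i\in S$. From then on these entries are averaged only with each other, so they remain at least $x_j^*+1$. ∎

### F. Proof of Theorem 3

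In supply coordinates, the error of each MED lies in $\mathcal H=\{e\in\mathbb R^{N+1}:\sum_a\kappa_ae^a=0\}$. Every element of $\mathcal H$ corresponds to exactly one error in $\mathbb R^N$. In this proof, norms and orthogonality refer to the inner product $\sum_a\kappa_ae^a\tilde e^a$, summed over the MEDs.

Near $\mathbf x^*$ the projections are inactive. The update of MED $i$ is then $\mathrm{Id}-\theta_i\mathcal P_i$. Here $\mathcal P_i$ projects orthogonally onto the vector with entry $1$ at coordinate $0$, entry $-1/\kappa_i$ at coordinate $i$, and zeros elsewhere. The joint update $\mathcal T$ on $\mathcal H^N$ is therefore self-adjoint. It fixes every array with $e^{i0}=e^{ii}$ for all $i$. One period of $B$ rounds acts as $\mathcal T^BW$.

On a cycle, $W$ has diagonal entries $1/2$ and link weights $1/4$, so it is positive semidefinite. Let $p_i$ be the position of MED $i$ on the cycle, and put $w_i=\cos(2\pi p_i/N)$. Then
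$$Ww=\lambda w,\qquad\lambda=\cos^2(\pi/N),\qquad\sum_iw_i=0,\qquad\sum_iw_i^2=N/2 .$$
Let $\bar w=\sum_j\kappa_jw_j/\kappa$. Under a uniformly random ordering, $\mathbb E(w_i-w_j)^2=N/(N-1)\ge1$ for $i\ne j$. We can therefore fix a cycle for which
$$\sum_j\kappa_j(w_j-\bar w)^2=\frac1{2\kappa}\sum_{i,j}\kappa_i\kappa_j(w_i-w_j)^2\ge\frac{\kappa^2-\sum_j\kappa_j^2}{2\kappa}\ge\frac{\kappa-1}2 .$$

The vectors
$$A=(0,w_1-\bar w,\dots,w_N-\bar w),\qquad V=\frac{(\kappa,-1,\dots,-1)}{1+\kappa}$$
lie in $\mathcal H$ and are orthogonal. Also $\|V\|^2=\kappa/(1+\kappa)\in(0,1)$. The array $\mathbf e$ with rows $e^i=A+(w_i-\bar w)V$ satisfies $e^{i0}=e^{ii}$, so $\mathcal T\mathbf e=\mathbf e$.

Write $\mathbf e=\mathbf e'+\mathbf e''$, where the rows of $\mathbf e'$ are $A-\bar wV$ and those of $\mathbf e''$ are $w_iV$. The two parts are orthogonal, $W\mathbf e'=\mathbf e'$ and $W\mathbf e''=\lambda\mathbf e''$. We have $\|\mathbf e'\|^2\ge N(\kappa-1)_+/2$ and $0<\|\mathbf e''\|^2\le N/2$. Hence
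$$q:=\frac{\|\mathbf e''\|^2}{\|\mathbf e\|^2}\le\frac1{\max\{1,\kappa\}}\le\frac2{1+\kappa}.$$

The Rayleigh quotient of the self-adjoint operator $W^{1/2}\mathcal T^BW^{1/2}$ at $\mathbf e'+\lambda^{-1/2}\mathbf e''$ is
$$\frac{\|\mathbf e\|^2}{\|\mathbf e'\|^2+\|\mathbf e''\|^2/\lambda}=\frac1{1+q\tan^2(\pi/N)}\ge\exp\Big(-\frac{32}{N^2(1+\kappa)}\Big),$$
because $\tan(\pi/N)\le4/N$ for $N\ge4$. The largest eigenvalue $\rho$ of this operator is at least this quotient. Since $\rho\neq0$, it is also an eigenvalue of $\mathcal T^BW$.

Given $n$, take a real eigenvector of $\mathcal T^BW$ for $\rho$ as the initial error. Scale it so that all estimates stay in the interior of $X$ for $nB$ rounds. Then $\mathbf z_{nB}-\mathbf x^*=\rho^n(\mathbf z_0-\mathbf x^*)$. ∎

### G. Step-size Selection

The individual choice $\alpha_i=1/(2Q_i+2\gamma)$ gives $\theta=1$. If a common step-size is required, take $\alpha=1/(2\max_iQ_i+2\gamma)$.

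Let $\mu$ and $\ell_0$ be the smallest and largest eigenvalues of $\nabla^2\Phi$, so that $\chi=\ell_0/\mu$. We have
$$\mu\le\min_i(D_i+\gamma)\le2\min_iD_i,\qquad\ell_0\ge\max\{\gamma N,\ \max_i(D_i+\gamma)\}.$$
Thus $\kappa\le2\chi$, and the common step-size has $1/\theta\le\chi$. Theorem 1(c) gives $T\lesssim N\chi^2+N\chi/(1-\lambda)$.

For comparison, [2, Theorem 1] bounds the contraction of the squared error by the largest eigenvalue $\rho_\alpha$ of a symmetric $2\times2$ matrix $M$, whose entries satisfy
$$M_{11}=1-\frac{2\alpha\mu-\alpha^2\ell_0^2}{N},\qquad M_{12}\ge\frac{\alpha\ell_0\lambda}{\sqrt N},\qquad M_{22}\ge\lambda^2 .$$
If $\rho_\alpha<1$, then $\mathrm{Id}-M$ is positive definite, which forces $\alpha\ell_0^2\lambda^2<2\mu(1-\lambda^2)$. Also,
$$1-\rho_\alpha\le1-M_{11}\le\min\Big\{\frac{2\alpha\mu}N,\ \frac1{N\chi^2}\Big\}.$$
Using the first bound for $\lambda\ge1/2$ and the second otherwise, we get $1/(1-\rho_\alpha)\gtrsim N\chi^2/(1-\lambda)$ for every admissible $\alpha$.

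On a cycle with $Q_i=\gamma$, we have $\chi=1+N/3$ and $1/(1-\lambda)=\Theta(N^2)$. That guarantee is then of order at least $N^5$, while Theorem 1 gives $O(N^3)$.
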